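# Monotone Decoders: A Theoretical Study of the Representation Cost of Monotonicity in Generative Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Monotone networks are now used as decoders of variational autoencoders, where they map independent latent variables to data. For monotone *encoders*, Krasnov, Bertalanič and Fortuna bound the cost of the constraint by a factor of two in dimension. We determine the cost for *decoders*. Our first theorem shows that any $N$ bounded statistics of any monotone decoder can be reproduced to accuracy $\varepsilon$ with $(CN^2/\varepsilon)^{N/2+4}$ latents, however large the original model is. The exponent is optimal up to an additive constant, whereas an unconstrained decoder needs only one latent. No bound in terms of the output dimension exists, even for two outputs. At zero error no computable bound exists either. We deduce this from a result about probability: it is undecidable whether a polynomial correlation inequality of Harris–FKG type holds for all increasing functions of independent random variables.

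## 1 Introduction

A generative model draws independent latent variables and passes them through a decoder. A monotone decoder makes each latent easy to interpret, because raising it can only raise the outputs. Krasnov et al. [1] build such decoders from monotone Kolmogorov–Arnold networks (MKANs).

Their theory concerns the encoder: a neighborhood partition realized with $N^*$ features can be realized with at most $2N^*$ monotone ones. The decoder has a different task, since it must reproduce a distribution. Without monotonicity, one uniform latent can be mapped to any law. With monotonicity, one latent gives only laws supported on a chain.

How many latents, then, does a monotone decoder need? The question also belongs to probability. The outputs of a monotone decoder are increasing functions of independent variables, which are the subject of the Harris inequality [2] and its extensions. A bound on the number of latents bounds the size of a smallest counterexample to a proposed inequality.

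**We answer the question through three contributions.**

**C1: A sizing rule with the sharp leading exponent.** In the worst case, matching $N$ statistics to accuracy $\varepsilon$ takes $\varepsilon^{-N/2+O(1)}$ latents as $\varepsilon\to0$ (Theorem 4). The upper bound is independent of the number of outputs and of the original latent dimension. It needs no smoothness.

**C2: No rule in terms of the output dimension.** An explicit law in the plane can be approximated arbitrarily well by monotone decoders, but only with polynomially many latents in $1/\varepsilon$ (Theorem 5).

**C3: Undecidability of correlation inequalities.** No algorithm decides which Harris-type inequalities are valid, even when the degree and the number of functions are fixed (Theorem 7). The exact latent cost therefore has no computable bound (Corollary 8).

## 2 Related Work

**Monotone networks and latent dimension.** The theory of monotone networks mainly studies the size and depth needed to approximate a function [3, 4]. The closest representation-cost result is the encoder bound of [1]. Unconstrained generators can trade latent dimension for network size [5]. Our lower bounds hold at every network size.

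**Increasing functions of independent variables.** Such functions are associated [2, 6], as are increasing functions under an FKG measure [7]. Sahi [8] proposed higher-order inequalities for them. Kahn [9] showed that some associated law on $\{0,1\}^n$ is not a monotone image of finitely many independent bits, and pointed out how little was known about limits of such images. Gladkov [10] showed that these limits also miss an associated law. We know of no earlier effective bound on the number of variables needed to approximate a limit.

**Dimension reduction and undecidability.** Effective dimension reduction is known for non-interactive simulation and noise stability [11, 12], where monotonicity need not be preserved. Our reduction borrows three classical ideas: moving in a kernel until a variable is fixed [13], controlling only the component along the current error [14], and Minty's change of variables [15]. Hatami and Norin [16] proved that inequalities between graph densities are undecidable. Like them, we locate a copy of the integers and apply Matiyasevich's theorem [17]. Our integers arise as Fourier frequencies.

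## 3 Monotonicity as a Generative Constraint

### 3.1 Background: Monotone Decoders

Throughout, "increasing" means coordinatewise nondecreasing, $|\cdot|$ is the Euclidean norm, and $c,C$ are positive absolute constants.

**Definition 1 (Monotone decoder).** A *monotone decoder with $m$ latents* consists of independent real random variables $U_1,\dots,U_m$ and an increasing Borel map $G:\mathbb R^m\to[0,1]^n$. Its *output* is $F=G(U)$.

Every real law is an increasing image of a Gaussian, so requiring a standard Gaussian prior gives the same outputs.

**Definition 2 (Association).** A random vector $F$ is *associated* if $\operatorname{Cov}(f(F),g(F))\ge0$ for all bounded increasing Borel functions $f,g$.

Association is preserved by increasing maps and by adjoining an independent real variable [6]. In particular, the output of a monotone decoder is associated.

We use two standard facts. Let $U_k^+$ and $U_k^-$ be the larger and smaller of $U_k$ and an independent copy. Put
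$$\Delta_kf=f(U_1,\dots,U_k^+,\dots,U_m)-f(U_1,\dots,U_k^-,\dots,U_m),$$
and let $\bar\Delta_kf$ be its average over $U_{k+1},\dots,U_m$.

**Lemma 1 (Covariance decomposition).** *For bounded Borel $f,g$,*
$$\operatorname{Cov}(f(U),g(U))=\tfrac12\sum_k\mathbb E[\bar\Delta_kf\,\bar\Delta_kg].$$

**Lemma 2 (Finite latents).** *Let $\Phi:\mathbb R^m\to\mathbb R^N$ be bounded and Borel. The $U_k$ can be replaced by independent variables with at most $N+1$ values each, without changing $\mathbb E\Phi(U)$.*

### 3.2 Removing a Latent

Lemma 2 simplifies each latent but leaves their number unchanged. To reduce that number we work with independent bits, whose *biases* are their probabilities of being $1$. Two moves preserve monotonicity.

**Shift.** Change the biases until one reaches $0$ or $1$, and fix that bit.

**Tie.** Replace two bits by a single common bit.

For a well-chosen pair of bits, the leading effects of these moves have opposite signs in a prescribed direction. One of the two moves is therefore nearly harmless in that direction.

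**Lemma 3 (One step).** *Let $\Phi$ map $m$ independent bits to the unit ball of $\mathbb R^N$, and suppose $\gamma=m^{-2/(N+8)}\le c$. For every unit vector $\lambda$, some shift or tie changes $\mathbb E\Phi$ by a vector $d$ with*
$$\langle\lambda,d\rangle\le C\gamma N/m,\qquad |d|^2\le C\gamma^2N/m .$$

### 3.3 Theoretical Analysis

We first treat approximate representation and then the exact problem. All proofs are in Appendix A.

**Definition 3 (Latent cost).** Let $m(N,\varepsilon)$ be the least $m\ge1$ with the following property. For every $n$, every output $F\in[0,1]^n$ of a monotone decoder, and every Borel $\phi:[0,1]^n\to\mathbb R^N$ with $|\phi|\le1$, some monotone decoder with $m$ latents has an output $\tilde F$ with
$$|\mathbb E\phi(\tilde F)-\mathbb E\phi(F)|\le\varepsilon .$$

**Theorem 4 (Representation cost of monotone decoders).** *For $N\ge6$ and $0<\varepsilon\le1/2$,*
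$$\Big(\frac{1}{C\varepsilon\log(1/\varepsilon)}\Big)^{(N-5)/2}\le m(N,\varepsilon)\le\Big(\frac{CN^2}{\varepsilon}\Big)^{(N+8)/2}.$$
*The upper bound holds for every $N\ge1$. It is achieved by composing the original decoder with an increasing map of independent bits.*

The cost remains unbounded with only two outputs. Let $\Pi$ be a unit-rate Poisson process on $[0,1]$. Let $\mu$ be the law of $(\max\Pi,\,1-\min\Pi)$, taken to be $(0,0)$ when $\Pi$ is empty.

**Theorem 5 (Two outputs).** *The Wasserstein-1 distance from $\mu$ to the output laws of monotone decoders with $m$ latents lies between $c/m^5$ and $C/m$.*

**Definition 4 (Harris-type inequality).** A *Harris-type inequality* is a statement $\mathbb EK(F,F')\ge0$, where $K$ is an integer polynomial and $F'$ is an independent copy of $F\in[0,1]^n$. It is *valid* if it holds for the output of every monotone decoder.

Harris's inequality is the case $K=(F_1-F_1')(F_2-F_2')$. The next lemma shows that finitely many moments of three increasing functions can detect an arbitrarily large integer.

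**Lemma 6 (Integers from moments).** *There is a finite system $\mathcal S$ of strict polynomial inequalities with rational coefficients, in parameters $y,t,\kappa\in[0,1]$ and the moments of a random vector in $[0,1]^3$, such that:*

*(a) If an associated vector satisfies $\mathcal S$, then $|y-1/(2\pi k)|<t$ for some integer $k\ge1$.*

*(b) If $y=1/(2\pi k)$ for an integer $k\ge1$ and $t>0$, then the output of some monotone decoder satisfies $\mathcal S$ for some $\kappa$.*

**Theorem 7 (Undecidability).** *There are constants $n_0,d_0$ and an algorithm that turns a Turing machine into a Harris-type inequality with $n_0$ outputs and degree at most $d_0$, such that:*

- *if the machine halts, some monotone decoder violates the inequality;*
- *if the machine does not halt, every associated vector in $[0,1]^{n_0}$ satisfies it.*

Thus validity is undecidable. The same holds if product measures are replaced by FKG measures or by all associated laws.

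**Corollary 8 (Exact and approximate sizing).** *No computable function of $K$ bounds the number of latents needed to violate an invalid inequality. However, the infimum of $\mathbb EK(F,F')$ over monotone decoders can be computed to any prescribed accuracy.*

**Practical implications.** A monotone decoder has to be sized by the statistics it must match and the required accuracy. Its output dimension gives no sufficient size. When there are too few latents, added depth, width or spline resolution cannot remove the error. This applies to MKAN and to every other monotone architecture with independent latents.

## 4 Discussion and Limitations

**Limits of monotone models can be approximated effectively.** For binary outputs, apply Theorem 4 to the indicators of the $2^n$ outcomes. For fixed $n$, every law in Kahn's limit class [9] is then within $\varepsilon$ of a monotone image of $\operatorname{poly}(1/\varepsilon)$ independent bits.

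**Undecidability needs both monotonicity and unboundedly many latents.** If monotonicity is dropped, or if the number of latents is fixed, Lemma 2 turns validity into a sentence about finitely many real numbers. Such sentences are decidable [18].

**Limitations.** (i) The exponents in Theorem 4 differ by $13/2$, and its lower bound uses many outputs. (ii) The bounds in Theorem 5 do not match. (iii) Theorem 7 uses real-valued functions, and we leave its analogue for increasing events open. (iv) The reduction uses exact expectations and gives no guarantee for gradient training.

## 5 Conclusion

Monotonicity costs far more in a decoder than the factor of two known for encoders. Matching $N$ statistics takes $\varepsilon^{-N/2+O(1)}$ latents in the worst case, and the exact cost has no computable bound. Correspondingly, polynomial correlation inequalities for increasing functions can be tested to any tolerance but cannot be decided.

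## A Full Proofs

### A.1 Proofs of Lemmas 1 and 2

For Lemma 1, reveal the latents in order and use orthogonality of martingale differences. The $k$th term is the expected conditional covariance, given $U_1,\dots,U_{k-1}$, of two functions of $U_k$. A covariance is half the expected product of the differences between two independent copies. Here these differences are $\bar\Delta_kf$ and $\bar\Delta_kg$, up to a common sign.

For Lemma 2 we argue as in [19]. The vector $\mathbb E\Phi(U)$ lies in the convex hull of $\{\mathbb E\Phi(u,U_2,\dots,U_m):u\in\mathbb R\}$. By Carathéodory's theorem it is a convex combination of $N+1$ such points. This combination defines the new law of $U_1$. Repeat for the other latents. ∎

### A.2 Proof of Lemma 3 (One Step)

Implied constants in this proof are absolute. We may assume that every bias $p_j$ lies in $(0,1)$. Put $\alpha=\sqrt{N/m}$. Since $m=\gamma^{-N/2-4}$ and $\gamma$ is small, $\alpha\le\gamma$. We must prove
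$$\langle\lambda,d\rangle\le O(\gamma\alpha^2),\qquad|d|=O(\gamma\alpha).$$

*Step 1: Expansion.* Let $\sigma_j=\sqrt{p_j(1-p_j)}$ and $\chi_j=(x_j-p_j)/\sigma_j$. Expand
$$\Phi=\sum_S\hat\Phi(S)\prod_{j\in S}\chi_j,\qquad\sum_S|\hat\Phi(S)|^2\le1 .$$
Changing each $p_j$ to $p_j+\sigma_jz_j$ changes the mean by
$$d=\sum_{S\ne\emptyset}\hat\Phi(S)\prod_{j\in S}z_j. \tag{1}$$

Choose an $N\times m$ matrix $\Theta$ with orthonormal rows whose row space contains that of $(\hat\Phi(\{1\}),\dots,\hat\Phi(\{m\}))$. Let $H$ be the symmetric matrix with zero diagonal and $H_{ij}=\langle\lambda,\hat\Phi(\{i,j\})\rangle$. Then $\|H\|_F^2\le2$. Define
$$w_j=\sum_{S\ni j,\ |S|\le4}|\hat\Phi(S)|^2,\qquad w_{kl}=\sum_{S\ni k,l,\ |S|\le4}|\hat\Phi(S)|^2 .$$
We have $\sum_jw_j\le4$ and $\sum_{k<l}w_{kl}\le6$.

Call $j$ *light* if $|\Theta e_j|^2+|\Theta He_j|^2+w_j\le14\alpha^2$. These quantities sum to at most $N+6\le7N$, so at least $m/2$ indices are light. Put $\Upsilon=2\Theta-\Theta H$. For light $j$ we have $|\Upsilon e_j|=O(\alpha)$.

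*Step 2: The effect of a shift.* Let $v=e_k$ with $k$ light, or let $v=e_k-e_l$ with $k,l$ light and $w_{kl}=O(\gamma^2\alpha^2)$. Let $I$ be the support of $v$. Put
$$\theta=\Theta v,\qquad a=\Theta^\top\theta,\qquad z=s(v-a).$$
Then $|a|=|\theta|=O(\alpha)$, which we may assume is at most $1/4$.

Move $s$ from zero in the direction that takes $p_k$ toward its nearer endpoint, and stop when some bias reaches $0$ or $1$. Since $(v-a)_k\ge1/2$, at that point
$$|s|\le2,\qquad s^2\le8\min(p_k,1-p_k). \tag{2}$$

The linear part of (1) vanishes because $\Theta z=0$. The entries of $z$ on $I$ are at most $3$ in absolute value, and the remaining entries have total norm at most $2|a|$. Group the terms of (1) by $S\cap I$ and by $r=|S\setminus I|$. By Cauchy–Schwarz, a group has norm at most
$$9(2|a|)^r\Big(\sum_{S\text{ in the group}}|\hat\Phi(S)|^2\Big)^{1/2}.$$
The groups with $r\ge3$ contribute $O(\alpha^3)$ in total. For $r\le2$, the last factor is at most $1$, $O(\alpha)$ or $O(\gamma\alpha)$ when $|S\cap I|$ is $0$, $1$ or $2$, respectively.

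Thus the quadratic part of (1) is $O(\gamma\alpha)$, and the higher-order part is $O(\gamma\alpha^2)$. In particular, $|d|=O(\gamma\alpha)$. The $\lambda$-component of the quadratic part is $\frac12z^\top Hz$, and
$$\tfrac12(v-a)^\top H(v-a)\le\tfrac12v^\top Hv-\langle\Theta Hv,\theta\rangle+|\theta|^2=\tfrac12v^\top Hv+\langle\Upsilon v,\theta\rangle-|\theta|^2 .$$
Completing the square gives
$$\langle\lambda,d\rangle\le s^2\big(\tfrac12v^\top Hv+\tfrac14|\Upsilon v|^2\big)+O(\gamma\alpha^2). \tag{3}$$

If some light $k$ has $\min(p_k,1-p_k)\le\gamma$, take $v=e_k$. Then $v^\top Hv=0$, and (2) and (3) finish the proof. Assume from now on that all light biases lie in $(\gamma,1-\gamma)$.

*Step 3: Choosing a pair.* A ball of radius $\rho$ in $\mathbb R^N$ can be covered by at most $\gamma^{-N/2}$ balls of radius $3\sqrt\gamma\rho$. Take $\rho=O(\alpha)$ and classify each light index $j$ by:

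- a ball of this cover containing $\Upsilon e_j$;
- an interval of length $\gamma^2$ containing $p_j$, from a fixed partition;
- whether $\langle\lambda,\hat\Phi(\{j\})\rangle\ge0$.

There are at most $4\gamma^{-N/2-2}=4\gamma^2m$ classes. By convexity, at least
$$\frac m4\Big(\frac1{8\gamma^2}-1\Big)\ge\frac m{64\gamma^2}$$
pairs share a class. Since $\sum_{k<l}w_{kl}\le6$, one such pair satisfies
$$w_{kl}=O(\gamma^2\alpha^2),\qquad|\Upsilon(e_k-e_l)|^2=O(\gamma\alpha^2),\qquad|p_k-p_l|\le\gamma^2 .$$

*Step 4: Shift or tie.* If $H_{kl}\ge0$, shift with $v=e_k-e_l$. Then $\frac12v^\top Hv=-H_{kl}\le0$, and (3) gives the claim.

Suppose $H_{kl}<0$. By the sign condition, we may name the indices so that $(p_k-p_l)\langle\lambda,\hat\Phi(\{l\})\rangle\le0$. Tie the two bits with common bias $p_k$. The expansion in Step 1 gives
$$d=\frac{p_k-p_l}{\sigma_l}\,\hat\Phi(\{l\})+\frac{\sigma_k}{\sigma_l}\,\hat\Phi(\{k,l\}).$$
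Hence $\langle\lambda,d\rangle\le0$. Since $\sigma_l^2\ge\gamma/2$, the first coefficient is $O(\gamma)$ and the second is $O(1)$. Therefore $|d|=O(\gamma\alpha)$. ∎

### A.3 Proof of Theorem 4 (Representation Cost of Monotone Decoders)

**Upper bound.** Apply Lemma 2 to $\phi\circ G$. A variable $U$ with atoms $u_0<\dots<u_r$ is an increasing function of $r$ independent bits. Indeed, give bit $i$ the bias $\Pr(U=u_i)/\Pr(U\le u_i)$ and output the largest $u_i$ whose bit is $1$, or $u_0$ if there is none. We may therefore start from finitely many bits with zero error.

Let $\gamma_*=\varepsilon/(C_1N^2)$, where $C_1$ is a large absolute constant. While more than $\gamma_*^{-(N+8)/2}$ bits remain, apply Lemma 3 with $\lambda$ pointing along the current error $e$. If $e=0$, any $\lambda$ will do. With $j$ bits and $\gamma_j=j^{-2/(N+8)}$, the step gives
$$|e+d|^2\le|e|^2+2C|e|\gamma_jN/j+C\gamma_j^2N/j .$$
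Each $j$ occurs at most once. Comparison with an integral gives $\sum_j\gamma_j/j=O(N\gamma_*)$ and $\sum_j\gamma_j^2/j=O(N\gamma_*^2)$.

The largest error $E$ reached during the process thus satisfies
$$E^2\le O(N^2\gamma_*)E+O(N^2\gamma_*^2).$$
So $E=O(N^2\gamma_*)\le\varepsilon$. Every move composes the decoder with an increasing map.

**Lower bound.** *Step 1: The target.* Put $R^2=C_2\log(1/\varepsilon)$ and $\tau=C_3R^2\varepsilon$, with large absolute constants $C_2,C_3$. We may assume $\tau\le1/16$, since otherwise the claimed bound is at most $1$.

Let $\delta=4\sqrt\tau$. Take a maximal $\delta$-separated set in the unit ball of $\mathbb R^{N-5}$ and lift it to a hemisphere. This gives $\delta$-separated unit vectors $\xi_1,\dots,\xi_M\in\mathbb R^{N-4}$ with $M\ge\delta^{-(N-5)}$.

The target is uniform on $\{0,1\}^M$. For $x\in[0,1]^M$ define
$$h(x)=(S,V)=M^{-1/2}\sum_i(2x_i-1)(1,\xi_i).$$
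If $x\le x'$, then $h(x')-h(x)$ lies in the convex cone $\mathcal L=\{(s,v):s\ge|v|\}$.

*Step 2: Truncation.* Call $x$ *good* if $|S|+|V|\le R$. The event $\{S+|V|>R\}$ is increasing and the event $\{S-|V|<-R\}$ is decreasing. Hence
$$J=\mathbf 1\{S+|V|>R\}-\mathbf 1\{S-|V|<-R\}$$
is increasing. Define $\tilde h=(\tilde S,\tilde V)$ to be $h$ at good points and $(RJ,0)$ elsewhere.

For $x\le x'$ write $\tilde h(x')-\tilde h(x)=g+b$, where $g=h(x')-h(x)$ if both points are good and $g=0$ otherwise. With a superscript $0$ denoting the first coordinate, we claim
$$b\in\mathcal L,\qquad b^0\le2R\,(J(x')-J(x)). \tag{4}$$
This is immediate if both points are good or neither is. If only $x$ is good, then $J(x')=1$ and $b=(R-S(x),-V(x))$. If only $x'$ is good, then $J(x)=-1$ and $b=(R+S(x'),V(x'))$. Both cases satisfy (4).

*Step 3: The statistics.* Take
$$\phi=\tfrac12\big(\tilde h/R,\ \tilde S^2/R^2,\ |\tilde V|^2/R^2,\ J^2\big),$$
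which has $N$ coordinates and norm at most $1$.

Under the target, $\mathbb Eh=0$ and $\mathbb ES^2=\mathbb E|V|^2=1$. The bounded differences inequality gives $\Pr(|S|+|V|>2+t)\le e^{-t^2/8}$. For large $C_2$, truncation therefore changes these moments by at most $\varepsilon$, and $\mathbb EJ^2\le\varepsilon$. Consequently, any decoder matching $\mathbb E\phi$ within $\varepsilon$ satisfies
$$\operatorname{Var}\tilde S\ge1-\tau,\qquad\operatorname{Var}\tilde S-\operatorname{tr}\operatorname{Cov}\tilde V\le\tau,\qquad4R^2\operatorname{Var}J\le\tau. \tag{5}$$

*Step 4: Counting latents.* Suppose this decoder is monotone with $m$ latents. Averaging the decomposition of Step 2 gives $\bar\Delta_k\tilde h=g_k+b_k$ with $g_k,b_k\in\mathcal L$. By Lemma 1, (4) and (5),
$$\tfrac12\sum_k\mathbb E(g_k^0+b_k^0)^2\ge1-\tau,\qquad\tfrac12\sum_k\mathbb E(b_k^0)^2\le\tau .$$
The triangle inequality yields
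$$\tfrac12\sum_k\mathbb E(g_k^0)^2\ge(\sqrt{1-\tau}-\sqrt\tau)^2\ge\tfrac12 .$$

Let $q(s,v)=s^2-|v|^2$. For $g,b\in\mathcal L$ we have $q(g+b)\ge q(g)$. Moreover, $g_k=\sum_ia_i(1,\xi_i)$ with $0\le a_i\le2/\sqrt M$. Hence
$$q(g_k)=\tfrac12\sum_{i\ne j}a_ia_j|\xi_i-\xi_j|^2\ge\frac{\delta^2}2\Big((g_k^0)^2-\frac{2g_k^0}{\sqrt M}\Big)\ge\frac{\delta^2}2\Big(\frac{(g_k^0)^2}2-\frac2M\Big).$$
Using Lemma 1 and (5) once more,
$$\tau\ge\tfrac12\sum_k\mathbb Eq(\bar\Delta_k\tilde h)\ge8\tau\Big(\frac14-\frac mM\Big).$$
Thus $m\ge M/8\ge(1024\tau)^{-(N-5)/2}$. ∎

### A.4 Proof of Theorem 5 (Two Outputs)

For the upper bound, divide $[0,1]$ into $m$ equal cells and round the points of $\Pi$ to cell centers. The resulting pair is an increasing function of the $m$ independent occupancy bits.

For the lower bound, let $f,g$ be increasing $[0,1]$-valued functions of the latents, and put $I_k(f)=\mathbb E\Delta_kf$. Then
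$$\tfrac14\max_kI_k(f)I_k(g)\le\operatorname{Cov}(f,g)\le\tfrac12\sum_k\min\{I_k(f),I_k(g)\}. \tag{6}$$
The right inequality follows from Lemma 1. For the left one, reveal $U_k$ first and discard the other terms, which are nonnegative. This reduces the claim to functions of one variable. By bilinearity it suffices to treat nested events of probabilities $a\le b$, where the claim reads $a(1-a)b(1-b)\le a(1-b)$.

By adding unused latents, assume $r=m+1\ge20$. For an output $(X,Y)$ and $0\le j\le m$, let $f_j$ and $g_j$ be $rX-j$ and $rY-(m-j)$, clipped to $[0,1]$.

Under $\mu$, the function $f_j$ depends only on points to the right of $j/r$, and $g_j$ only on points to the left of $(j+1)/r$. So $\operatorname{Cov}(f_j,g_i)=0$ for $i<j$.

To bound $\operatorname{Cov}(f_j,g_j)$, condition on $\Pi$ outside $[j/r,(j+1)/r]$. The two conditional means are independent. The conditional covariance vanishes unless the outside is empty, which has probability at least $1/e$. In that case, the contribution of a single point shows that it is at least $e^{-1/r}/(6r)-r^{-2}$. Thus $\operatorname{Cov}(f_j,g_j)\ge c_1/r$ for an absolute $c_1>0$.

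Now suppose a decoder is at distance $\omega\le c_2/r^5$ from $\mu$, with $c_2$ small. Its covariances differ from those above by $O(r\omega)$. By (6), for each $j$ some latent $k$ has $I_k(f_j),I_k(g_j)\ge c_1/r^2$. There are $m+1$ indices, so two of them, $i<j$, share a latent. Then (6) gives $\operatorname{Cov}(f_j,g_i)\ge c_1^2/(4r^4)$. This covariance is also $O(c_2/r^4)$, a contradiction. ∎

### A.5 Proof of Lemma 6 (Integers from Moments)

*Step 1: The system.* Let $b_r$ be the Bernoulli polynomial of degree $2r$, multiplied by $(-1)^{r-1}/(2r)!$. It has rational coefficients, and its classical Fourier series is
$$b_r(x)=2\sum_{j\ge1}\frac{\cos2\pi jx}{(2\pi j)^{2r}},\qquad0\le x\le1. \tag{7}$$
For $r=2,3,4$ put $\psi_r=b_r-b_r(0)$. Then $\psi_r(0)=\psi_r'(0)=0$ and $\psi_r''=-b_{r-1}$. The formulas
$$b_1=\frac{x^2-x+\frac16}2,\qquad b_2=\frac{\frac1{30}-x^2(1-x)^2}{24},\qquad b_3=\frac{x^6-3x^5+\frac52x^4-\frac12x^2+\frac1{42}}{720}$$
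show that $|\psi_r''|\le2$ on $[-1,1]$.

For a random vector $(B,X,Y)\in[0,1]^3$, put $W=X+Y-1$ and $\eta=\mathbb EB$. Define
$$\Lambda=\mathbb E[BW^2]-\eta\,\mathbb E[BX^2]+(\mathbb E[BX])^2,\qquad T_r=b_r(0)\eta^2+2\,\mathbb E[B\psi_r(W)].$$
The system $\mathcal S$ consists of
$$\mathbb E[BW^2]<\eta^2,\qquad\Lambda<\kappa,\qquad16\eta^5<\kappa^2, \tag{8}$$
$$T_4-2y^2T_3+(y^4-t^4)T_2+16\kappa<0. \tag{9}$$

*Step 2: Association supplies a second sample.* Suppose $(B,X,Y)$ is associated and satisfies $\mathcal S$. Replace $B$ by $\mathbf 1\{B+V>1\}$, where $V$ is independent and uniform on $[0,1]$. This preserves association. It also preserves all the moments above, because each is linear in $B$. So assume $B\in\{0,1\}$.

Primes on random variables denote an independent copy. Put $D=|X-X'|$, so that $\Lambda=\mathbb E[BW^2]-\frac12\mathbb E[BB'D^2]$.

For a bounded associated pair $(A_1,A_2)$, the identity
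$$(A_1+A_2-a)_+=\int_{\mathbb R}\mathbf 1\{A_1>u\}\,\mathbf 1\{A_2>a-u\}\,du$$
gives $\mathbb E(A_1+A_2-a)_+\ge\mathbb E(A_1+A_2'-a)_+$ for every $a$.

Let $\varphi(x)=x^2\pm\psi_r(x)$ for $x\in[0,1]$, and $\varphi(x)=0$ for $x\le0$. On $[-1,1]$, this function is $4$-Lipschitz and is at most $x^2\pm\psi_r(x)$. Since $\varphi''\ge0$, it is a nonnegative mixture of the functions $(x-a)_+$. Taking $(A_1,A_2)=(BX,BY)$ therefore gives
$$\mathbb E[B\varphi(W)]\ge\mathbb E[BB'\varphi(X-X'+W')]\ge\tfrac12\mathbb E[BB'\varphi(D)]-4\eta\,\mathbb E[B|W|].$$

By Cauchy–Schwarz and (8), $4\eta\,\mathbb E[B|W|]\le4\eta^{5/2}<\kappa$. Using both signs in $\varphi$, we obtain
$$\big|\mathbb E[B\psi_r(W)]-\tfrac12\mathbb E[BB'\psi_r(D)]\big|\le\Lambda+\kappa\le2\kappa .$$
Hence $T_r$ is within $4\kappa$ of $\mathbb E[BB'b_r(D)]$.

*Step 3: Proof of (a).* Put $\nu_j=1/(2\pi j)$. By (7),
$$\mathbb E[BB'b_r(D)]=2\sum_{j\ge1}\big|\mathbb E[Be^{2\pi ijX}]\big|^2\nu_j^{2r}.$$
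Substituting these values for the $T_r$ in (9) introduces an error of at most $16\kappa$. Therefore
$$\sum_{j\ge1}\big|\mathbb E[Be^{2\pi ijX}]\big|^2\,\nu_j^4\,\big((\nu_j^2-y^2)^2-t^4\big)<0 .$$
Some term is negative. For its index $k$ we have $|\nu_k-y|^2\le|\nu_k^2-y^2|<t^2$.

*Step 4: Proof of (b).* Let $\Pi_\rho$ be a Poisson process on $[0,1]$ with intensity $\rho(1+\cos2\pi kx)$. Put $(B,X,Y)=(1,\max\Pi_\rho,1-\min\Pi_\rho)$, or $(0,0,0)$ if the process is empty. Let $\xi,\xi'$ be independent with density $1+\cos2\pi kx$.

A single point gives $W=0$, and two points occur with probability $\rho^2/2+O(\rho^3)$. As $\rho\to0$, for integers $j\ge0$ and polynomials $\psi$ with $\psi(0)=0$,
$$\mathbb E[BX^j]=\rho\,\mathbb E\xi^j+O(\rho^2),\qquad\mathbb E[B\psi(W)]=\tfrac12\rho^2\,\mathbb E\psi(|\xi-\xi'|)+O(\rho^3).$$
Together with (7), this gives
$$\mathbb E[BW^2]=\rho^2\operatorname{Var}\xi+O(\rho^3),\qquad\Lambda=O(\rho^3),\qquad T_r=\tfrac12\rho^2y^{2r}+O(\rho^3).$$

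Take $\kappa=5\rho^{5/2}$. For small $\rho$, (8) holds. The left side of (9) is $-\frac12t^4y^4\rho^2+O(\rho^{5/2})$, which is negative. Finally, round the points to a fine grid as in Section A.4. This gives a monotone decoder with finitely many latents, and the strict inequalities persist. ∎

### A.6 Proof of Theorem 7 (Undecidability)

By Matiyasevich's theorem [17], there is an integer polynomial $Q$ such that machine number $a$ halts exactly when $Q(a,k_1,\dots,k_s)=0$ has a solution in positive integers. Let $\ell$ be its degree.

*Step 1: A system of moment inequalities.* Define the integer polynomial
$$H(y_0,\dots,y_s)=(y_1\cdots y_s)^{2\ell}\big(1-Q(a,y_0/y_1,\dots,y_0/y_s)^2\big).$$
Compute a positive integer Lipschitz constant $L$ for $H$ on the unit cube in the maximum norm. Take $s+1$ copies of $\mathcal S$, on separate triples of coordinates, with parameters $(y_i,t,\kappa_i)$. Add the inequalities
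$$10(y_0-t)>1,\qquad H(y)>Lt .$$
Represent each parameter by the mean of an additional coordinate.

Suppose an associated vector satisfies this system. Lemma 6(a) gives $y_i^*=1/(2\pi k_i)$ with $|y_i-y_i^*|<t$. Since $y_0^*>1/10$, we have $k_0=1$. Also $H(y^*)>0$, so the integer $Q(a,k_1,\dots,k_s)$ has square less than $1$. Thus the machine halts.

Conversely, given a solution of $Q=0$, put $k_0=1$ and $y_i=1/(2\pi k_i)$, and take $t>0$ small. Use Lemma 6(b) on disjoint sets of latents, with constant coordinates for the parameters. The resulting monotone decoder satisfies the system.

*Step 2: One polynomial.* Clear denominators and write the system as $P_i>0$. Compute a positive integer $A$ that bounds every $|P_i|$ on the unit cube. With further parameters $\tau,\sigma_i\in[0,1]$, again represented by means, put
$$P=\sum_i(P_i-\tau-A\sigma_i)^2-\tau^2 .$$
If $P<0$, then every $P_i$ is positive. If every $P_i$ is positive, then a small $\tau>0$ and $\sigma_i=(P_i-\tau)/A$ give $P<0$.

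Here $P$ is evaluated at a moment vector $z=\mathbb E\mathbf u(F)$, where $\mathbf u$ is a fixed list of $q$ monomials. If the machine halts, $P(z)<0$ for some monotone decoder. Otherwise $P(z)\ge0$ for every associated $F$.

*Step 3: Two copies suffice.* Adjoin coordinates $Z\in[0,1]^q$ and $\zeta\in[0,1]$. Compute a positive integer Euclidean Lipschitz constant $L_1$ for $P$ on $[0,1]^q$. Define
$$K=\zeta P(Z)+L_1\Big(2\zeta^2+|Z-Z'|^2+2\big\langle Z-\mathbf u(F),\,Z'-\mathbf u(F')\big\rangle\Big).$$
For every joint law of $(F,Z,\zeta)$,
$$\mathbb EK=\mathbb E\big[\zeta P(Z)+2L_1\zeta^2+2L_1|Z-z|^2\big]\ge P(z)\,\mathbb E\zeta .$$
So $\mathbb EK\ge0$ whenever $P(z)\ge0$. If $P(z)<0$, taking $Z=z$ and $\zeta$ a small positive constant gives $\mathbb EK<0$. Only the coefficients of $K$ depend on $a$, so the number of outputs and the bound on the degree are fixed. ∎

### A.7 Proof of Corollary 8 (Exact and Approximate Sizing)

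The quantity $\mathbb EK(F,F')$ is a quadratic polynomial in finitely many moments, say $q$. Fix the number $m$ of latents. By Lemma 2, each latent may be assumed to take at most $q+1$ values. The decoder is then described by finitely many probabilities and output values, subject to linear constraints. Tarski's decision procedure for the first-order theory of the reals [18] decides whether $\mathbb EK$ can be smaller than a given rational number.

A computable bound on the latents of a counterexample would therefore decide validity, contradicting Theorem 7.

For the approximate statement, apply Theorem 4 to the vector of the $q$ monomials divided by $\sqrt q$. The objective has a computable Lipschitz constant as a function of the moments. We can thus compute an $m$ for which the infimum over $m$ latents is within the required tolerance of the unrestricted infimum. Bisection with Tarski's procedure approximates that value. ∎
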